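# Tight Complexity of Planning in Markov Decision Processes with Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning (RL) often scores a policy by a distorted expectation of its return. Conditional value-at-risk (CVaR), spectral risk measures and the probability weighting of prospect theory all have this form. CVaR can be optimized to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$, but for general distortions it has been open whether efficient planning is possible. This paper answers the question for every efficiently computable Hölder distortion $g$. Under the Exponential Time Hypothesis (ETH), a fully polynomial planner exists exactly when $g$ consists of finitely many concave pieces. We also define an index $K_g(\varepsilon)$ that measures the failure of concavity. If $g$ changes curvature finitely often, the optimal running time under Gap-ETH is $2^{\Theta(K_g(\varepsilon))}$ up to polynomial factors. For other distortions, our bounds match up to a logarithmic factor in the accuracy. The same bounds hold unconditionally for the number of calls to an expected-utility planner. For the risk-averse power and Wang distortions and the Tversky–Kahneman weighting, the complexity is $2^{\Theta(1/\sqrt\varepsilon)}$. All lower bounds hold for a single decision step.

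## 1 Introduction

When a policy allocates treatments, trades assets or drives a robot, its bad outcomes may matter more than its average. A standard way to express this is to pass the tail probabilities of the return through an increasing function $g$ before integrating them [26]. Convex functions $g$ give the spectral risk measures [1], including CVaR. Inverse-S-shaped functions give the weighting used in cumulative prospect theory [24].

Implicit quantile networks brought these objectives into deep RL [9]. However, acting greedily for a risk measure at each state need not optimize the risk of the whole return [16]. We therefore study the underlying planning question: *for which distortions can a near-optimal policy of a known Markov decision process (MDP) be computed efficiently?*

**Related work.** CVaR is a maximum of expected utilities indexed by one threshold [22]. It can thus be optimized by a one-dimensional search and dynamic programming on an augmented state [5]. Distributional dynamic programming also handles expected utilities in this way [20].

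For spectral measures, the threshold becomes a function and the outer problem is nonconvex [4]. Recent methods discretize the spectrum [15] or alternate between this function and the policy [18]. The method of [21] for prospect theory converges locally. Polynomial regret bounds are known for a broad class of distortions, with an efficient planner in the case of CVaR [3].

Optimizing rank-dependent utility in decision trees is NP-hard when the weighting is part of the problem [14]. An exponential-time algorithm for prospect theory in MDPs is given in [8]. For a fixed Lipschitz distortion, enumerating discretized return distributions costs $2^{O(1/\varepsilon)}$. To our knowledge, neither the class of tractable distortions nor the optimal dependence on $\varepsilon$ was known.

**Contributions.** We introduce an index $K_g(\varepsilon)$ and give a planner whose running time is exponential only in this index (Theorem 1). We then show that piecewise concavity is exactly the condition for a fully polynomial planner (Theorem 2), and that the exponent of our planner is essentially optimal (Theorem 3). Theorem 4 gives matching bounds, without any complexity hypothesis, for methods built on an expected-utility planner. Theorem 5 evaluates the index for common distortions. Table 1 summarizes the results.

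| Distortion | $K_g(\varepsilon)$ | Optimal time, up to polynomial factors |
|---|---|---|
| Concave (mean, risk-seeking) | $0$ | polynomial |
| CVaR, finite mixtures of CVaRs, trimmed means | $O(\log(1/\varepsilon))$ | polynomial |
| Linear interpolation of $u^2$ at the points $2^{-i}$ | $\Theta(\log^2(1/\varepsilon))$ | $2^{\Theta(\log^2(1/\varepsilon))}$ |
| Risk-averse power or Wang, Tversky–Kahneman | $\Theta(\varepsilon^{-1/2})$ | $2^{\Theta(1/\sqrt\varepsilon)}$ |

*Table 1: Complexity of finding an $\varepsilon$-optimal policy. The time lower bounds assume Gap-ETH.*

## 2 Preliminaries: Markov Decision Processes and Distortions

An MDP $M$ has finite state and action sets, an initial distribution and a horizon $H$. For each step, state and action, it lists a finitely supported joint distribution of the reward and the next state. All data are rational, and $|M|$ is their total bit length. Rewards are nonnegative, and their sum $Z$ is at most $1$ on every trajectory. Policies may randomize and depend on the history. We write $\mu^\pi$ for the law of $Z$ under a policy $\pi$.

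A *distortion* is a continuous nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a law $\mu$ on $[0,1]$, let $S_\mu(z)=\mu((z,1])$ and
$$\rho_g(\mu)=\int_0^1 g(S_\mu(z))\,dz .$$
Clearly $|\rho_g-\rho_h|\le\|g-h\|_\infty$. The distortion risk planning problem is
$$\sup_\pi\ \rho_g(\mu^\pi). \tag{DRP}$$
The function $g$ is fixed, and the input consists of $M$ and a rational $\varepsilon\in(0,1/2]$. A *planner* outputs an explicit table for a policy whose value is within $\varepsilon$ of the supremum. Logarithms have base two, and constants may depend on $g$.

We use two standard hypotheses about 3-CNF formulas with $n$ variables, each occurring at most $d$ times.

- **ETH** [13]. For some $d$ and $c_0>0$, satisfiability cannot be decided in time $O(2^{c_0n})$.
- **Gap-ETH** [11, 17]. For some $d$ and $\delta,c_0>0$, no $O(2^{c_0n})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

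These bounded-occurrence forms follow from the usual ones by sparsification [13] and expander replacement [19].

## 3 Complexity of Planning with a Distortion

We make the following assumption throughout.

**Assumption 1.** There are $L\ge1$ and $\alpha\in(0,1]$ such that $|g(u)-g(v)|\le L|u-v|^\alpha$. For rational $u$, the value $g(u)$ can be computed within $\xi$ in time polynomial in $1/\xi$ and the length of $u$.

This allows infinite slopes, which occur in the Wang and Tversky–Kahneman distortions.

**Definition 1.** The *defect* of $g$ on a closed interval $I$ is
$$D_g(I)=\max_{x,y\in I,\ \theta\in[0,1]}\Big\{(1-\theta)g(x)+\theta g(y)-g\big((1-\theta)x+\theta y\big)\Big\}.$$
Let $\ell_\varepsilon(D)$ be the number of integers $j\ge0$ with $2^j\varepsilon<D$. The *index* of $g$ is
$$K_g(\varepsilon)=\max\ \sum_i \ell_\varepsilon\big(D_g(I_i)\big),$$
where the maximum is over finite families of non-overlapping intervals in $[0,1]$, that is, intervals with disjoint interiors.

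The defect is the largest gain from replacing a point by a coin flip between two points with the same mean. It is a classical measure of nonconvexity [2]. An interval of defect $D>\varepsilon$ contributes $\lceil\log(D/\varepsilon)\rceil$ to the index. Since $\ell_\varepsilon(D)\le D/\varepsilon$ and the defects of non-overlapping intervals sum to at most $1$, we have $K_g(\varepsilon)\le1/\varepsilon$.

**Theorem 1.** *Problem DRP has a planner with running time $2^{11K_g(\varepsilon/20)}\,\mathrm{poly}(|M|,1/\varepsilon)$.*

Randomization makes the set of achievable return laws convex, so concave functionals of the law are easy to maximize. We approximate $\rho_g$ by a maximum of $2^{O(K_g)}$ such functionals. The proof is in Appendix C.

Call $g$ *piecewise concave* if $[0,1]$ splits into finitely many intervals on each of which $g$ is concave. Call $g$ *tame* if it splits into finitely many intervals on each of which $g$ is concave or convex. Every convex distortion is tame.

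**Theorem 2.** *If $g$ is piecewise concave, Problem DRP has a planner with running time $\mathrm{poly}(|M|,1/\varepsilon)$. Otherwise, under ETH, it has no such planner, even for $H=1$.*

For the quantitative lower bounds, put
$$K^\flat_g(\varepsilon)=\begin{cases}K_g(\varepsilon)&\text{if $g$ is tame},\\ K_g\big(C\varepsilon\log(1/\varepsilon)\big)&\text{otherwise},\end{cases}$$
where $C$ is a sufficiently large constant.

**Theorem 3.** *Assume Gap-ETH, and let $g$ not be piecewise concave. There is $c>0$ such that no planner runs in time $2^{cK_g^\flat(\varepsilon)}\,\mathrm{poly}(|M|,1/\varepsilon)$, even for $H=1$. If $g$ is tame, the planner of Theorem 1 runs in time $2^{O(K_g(\varepsilon))}\,\mathrm{poly}(|M|,1/\varepsilon)$, so its exponent is optimal up to a constant factor.*

Where $g$ lies below a chord, the objective favors keeping the corresponding probability mass at one location. If the defect is $D$, that location can store about $\log(D/\varepsilon)$ bits. Decisions in different states each control part of the mass, so they must agree on these bits. This lets us encode a formula with about $K_g$ variables. Appendix D proves Theorems 2 and 3.

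## 4 Algorithms

### 4.1 Planning by Linear Programming

A *$\xi$-table* of $g$ is a distortion $h$ with the following properties:

- it is linear between the points of a grid $\{0,1/N,\dots,1\}$, with rational values at these points;
- it increases by at most $\xi$ on each grid cell;
- it satisfies $\|g-h\|_\infty\le\xi$.

A table can be computed in time $\mathrm{poly}(1/\xi)$. Take $LN^{-\alpha}\le\xi/2$, evaluate $g$ on the grid within $\xi/4$ (exactly at $0$ and $1$), clip to $[0,1]$, and take running maxima.

**Algorithm 1** (planning with a distortion).

1. Set $\eta=\varepsilon/10$ and $\xi=\eta/4$, and compute a $\xi$-table $h$.
2. Round rewards down to multiples of $1/\lceil H/\eta\rceil$, and add their running sum to the state.
3. For each concave functional $\Phi$ of Proposition 3 in Appendix C, maximize $\Phi$ over the laws of the rounded return by linear programming.
4. Output a policy that attains the largest of these values.

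### 4.2 Planning with an Expected-Utility Oracle

Methods such as those of [4, 18] use expected-utility planning as a subroutine. We model it as an oracle. Given $U:[0,1]\to\mathbb R$, the oracle returns a policy maximizing $\mathbb E\,U(Z)$, together with its return law. An *oracle method* accesses the MDP only through such calls and outputs a mixture of the returned policies. It may randomize and use unlimited computation. The size of the MDP is unrestricted.

**Theorem 4.** *Some oracle method finds an $\varepsilon$-optimal policy with $2^{11K_g(\varepsilon/20)}\,\mathrm{poly}(1/\varepsilon)$ calls. If $g$ is not piecewise concave, there is $c>0$ such that, for all small $\varepsilon$, every oracle method with success probability at least $1/2$ needs $2^{cK^\flat_g(\varepsilon)}$ calls in the worst case.*

For the lower bound, we hide one good law among fair coin flips between pairs of good laws. Each utility can expose at most one candidate. The proof is in Appendix E.

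## 5 Examples

**Theorem 5.** *If $g$ is tame, then $K_g(\varepsilon)=O(\varepsilon^{-1/2})$. If, in addition, $g''$ exists and is continuous and positive on some interval, then $K_g(\varepsilon)=\Theta(\varepsilon^{-1/2})$. In that case, a planner with running time $\mathrm{poly}(|M|,1/\varepsilon)$ implies $\mathrm P=\mathrm{NP}$.*

The proof is in Appendix F. The theorem covers three common families.

- The *power distortions* $u^\beta$ with $\beta>1$ are convex and Lipschitz. The case $\beta=2$ is the Gini objective.
- The risk-averse *Wang distortion* [25] is $F(F^{-1}(u)-\lambda)$, where $F$ is the standard normal distribution function and $\lambda>0$. Its derivative $\exp(\lambda F^{-1}(u)-\lambda^2/2)$ is increasing and square integrable, so it is convex and Hölder.
- The *Tversky–Kahneman weighting* [24] is $u^\beta/(u^\beta+(1-u)^\beta)^{1/\beta}$, for example with $\beta=0.61$. It is Hölder and analytic on $(0,1)$. Its second derivative is negative near $0$ and positive near $1$, so it is tame.

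Thus CVaR is tractable at every fixed level, while the nearly risk-neutral distortion $u^{1.01}$ is not.

Intermediate complexities also occur. Let $g$ interpolate $u^2$ linearly at the points $2^{-i}$, $i\ge0$. The intervals $[4^{-i-1},4^{-i}]$ have defect proportional to $16^{-i}$, which gives $K_g(\varepsilon)=\Omega(\log^2(1/\varepsilon))$. Conversely, an interval of defect above $\varepsilon$ has one of the first $O(\log(1/\varepsilon))$ kinks in its interior. This gives the matching upper bound.

## 6 Conclusions

The cost of planning with a distortion is governed by how often, and how deeply, the distortion falls below its chords. Under ETH, finitely many concave pieces are necessary and sufficient for a fully polynomial planner. For the usual smooth risk-averse and inverse-S distortions, the optimal exponent under Gap-ETH is of order $\varepsilon^{-1/2}$. Efficient global guarantees for these objectives therefore require further assumptions on the MDP.

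---

# Appendix

## A Limitations

The time lower bounds are worst-case statements and rest on complexity hypotheses. For distortions that are not tame, a logarithmic factor in the accuracy separates our upper and lower bounds. Assumption 1 excludes quantile objectives, whose distortions are discontinuous. We have not optimized the constants in Algorithm 1 or tested it experimentally.

## B Properties of the Index

The defect is monotone under inclusion and continuous in the endpoints. It is at most the oscillation of the function on the interval, and adding an affine function does not change it. Also $|D_g(I)-D_h(I)|\le2\|g-h\|_\infty$.

Let $\operatorname{cav}_I g$ be the least concave majorant of $g$ on $I$. Each point of its graph lies on a supporting line of the convex hull of the graph of $g$. By Carathéodory's theorem on that line, it is a mixture of two points of the graph of $g$. This two-point argument is applied to chance-constrained policies in [23]. Here it gives
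$$D_g(I)=\max_I\,(\operatorname{cav}_I g-g). \tag{1}$$

The *greedy partition at level $t>0$* is built from left to right, each time taking the longest interval of defect at most $t$. It is finite by uniform continuity. The union of two consecutive pieces has defect above $t$, so there are at most $2K_g(t)+1$ pieces.

**Proposition 1.**

*(a) If $g$ is piecewise concave, then $K_g(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise $K_g(\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*(b) If $g$ is tame with $p$ pieces, then $K_g(\varepsilon/2)\le7K_g(\varepsilon)+3p$.*

*Proof.* (a) If $g$ is piecewise concave, every interval of positive defect has one of finitely many breakpoints in its interior. Each such interval contributes at most $\lceil\log(1/\varepsilon)\rceil$.

Conversely, suppose that at most $k$ non-overlapping intervals can have positive defect. Then every greedy partition has at most $2k+1$ pieces. Let $t\to0$ along a sequence on which their endpoints converge. The limiting pieces have defect zero, so $g$ is piecewise concave. Hence any other $g$ has, for every $k$, a family of $k$ non-overlapping intervals of positive defect. This gives $\liminf K_g(\varepsilon)/\log(1/\varepsilon)\ge k$.

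(b) Refine the greedy partition at level $\varepsilon$ by the $p$ given pieces. This yields at most $2K_g(\varepsilon)+p$ intervals. On an interval where $g$ is convex, the gap between the chord and $g$ is concave and takes values in $[0,\varepsilon]$. Cutting where the gap crosses $\varepsilon/2$ gives at most three intervals of defect at most $\varepsilon/2$.

Every interval of defect above $\varepsilon/2$ has a point of the resulting partition in its interior. A non-overlapping family therefore contains at most $6K_g(\varepsilon)+3p$ such intervals. Now use $\ell_{\varepsilon/2}(D)=\ell_\varepsilon(D)+\mathbf 1\{D>\varepsilon/2\}$. ∎

## C Proof of Theorem 1

The proof combines concave envelopes, as in separable nonconvex programming [12], with adaptive bisection in the style of [6]. Fix a $\xi$-table $h$. A *grid interval* has both endpoints on its grid.

For a grid interval $I=[l,r]$, define
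$$\varphi_I(u)=-D_h(I)+\begin{cases}h(l)-N(l-u),&u<l,\\ \operatorname{cav}_I h(u),&u\in I,\\ h(r),&u>r.\end{cases}$$
All chords of $h$ have slope in $[0,N]$. Hence $\varphi_I$ is concave and piecewise linear, with slopes in $[0,N]$. By (1),
$$\varphi_I\le h\ \text{ on }[0,1],\qquad \varphi_I\ge h-D_h(I)\ \text{ on }I. \tag{2}$$

**Proposition 2.** *For every grid point $x$ and $t>0$, there are two grid intervals $I^\pm(x,t)$ of defect at most $4t$ with the following property. Every grid interval that contains $x$ and has defect at most $t$ lies in one of them.*

*Proof.* Let $a,b,s$ be the largest multiples of $1/N$ for which $[x-a,x]$, $[x,x+b]$ and $[x-s,x+s]$, respectively, lie in $[0,1]$ and have defect at most $t$. Put
$$I^+=[x-s,x+b],\qquad I^-=[x-a,x+s].$$
If a grid interval $[x-a',x+b']\ni x$ has defect at most $t$, then $a'\le a$, $b'\le b$ and $\min(a',b')\le s$. So it lies in $I^+$ or $I^-$.

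By symmetry, it remains to bound the defect of $I^+$. Take $u<w$ in $I^+$. If $u\ge x$ or $w\le x+s$, the chord over $[u,w]$ exceeds $h$ by at most $t$. Otherwise, let $f$ be $h$ minus this chord, and let $m=-\min_{[u,w]}f\ge0$.

A point $v\in[u,x]$ is a mixture of $u$ and $x+s$ with weight at least $1/2$ on $u$. Since $f(u)=0$, we get $f(v)\ge-m/2-t$. A point $v\in[x,w]$ is a mixture of $x$ and $w$. Since $f(w)=0$, we get $f(v)\ge-m/2-2t$. Thus $m\le m/2+2t$, and $m\le4t$. ∎

Let $k$ be the larger of $1$ and the index $K_h(\eta)$ restricted to grid intervals. Weighted interval scheduling computes $k$ in polynomial time.

**Proposition 3.** *There is a family $\mathcal F$ of at most $2^{11k}$ functionals of the form*
$$\Phi(\mu)=\sum_{E}\int_E\varphi_{I_E}(S_\mu(z))\,dz ,$$
*where $E$ ranges over a partition of $[0,1)$ into at most $2k$ intervals, such that every law $\mu$ satisfies*
$$\rho_h(\mu)-8\eta-\xi\ \le\ \max_{\Phi\in\mathcal F}\Phi(\mu)\ \le\ \rho_h(\mu).$$
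*The family can be enumerated in time $2^{11k}\,\mathrm{poly}(1/\xi,1/\eta)$.*

*Proof.* By (2), the right inequality holds for every functional of this form. For a given $\mu$, we construct a functional that satisfies the left inequality and has a short description.

*Partition.* Let $\bar S=\lfloor NS_\mu\rfloor/N$. For an interval $E\subseteq[0,1)$, let $R(E)=[\min_E\bar S,\max_E\bar S]$. Disjoint intervals have non-overlapping ranges because $\bar S$ is monotone.

Start with $k$ half-open intervals of length $1/k$, at depth $0$. Bisect an interval $E$ at depth $j$ whenever $D_h(R(E))>2^j\eta$. The process stops because defects are at most $1$.

Call a bisected interval *terminal* if neither of its halves is bisected. Terminal intervals are disjoint. One at depth $j$ has $\ell_\eta(D_h(R(E)))\ge j+1$, and it has $j+1$ ancestors, counting itself. Every bisected interval is an ancestor of a terminal one. By the definition of $k$, at most $k$ intervals are bisected. The resulting forest thus has at most $3k$ nodes and $2k$ leaves.

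*Choice of $I_E$.* Form the greedy partition of $h$ at level $\eta$ using only grid intervals. It has at most $2k+1$ pieces and does not depend on $\mu$. For a leaf $E$ at depth $j$, let $Q_E$ be the last piece whose left endpoint is at most $\min R(E)$.

If $R(E)\subseteq Q_E$, set $I_E=Q_E$. Otherwise $R(E)$ contains the right endpoint $x$ of $Q_E$. By Proposition 2, we can then choose $I_E\supseteq R(E)$ among $I^\pm(x,2^j\eta)$. In both cases $D_h(I_E)\le4\cdot2^j\eta$.

*Error.* For $z\in E$, monotonicity of $\varphi_{I_E}$ and (2) give
$$\varphi_{I_E}(S_\mu(z))\ge\varphi_{I_E}(\bar S(z))\ge h(S_\mu(z))-\xi-4\cdot2^j\eta .$$
The leaf has length $2^{-j}/k$. Summing over at most $2k$ leaves gives $\Phi(\mu)\ge\rho_h(\mu)-\xi-8\eta$.

*Counting.* One bit per node, in preorder, describes the forest, so there are at most $2^{3k}$ forests. The pieces $Q_E$ form a monotone sequence of length at most $2k$ with at most $2k+1$ values. For each forest there are at most $2^{4k}$ such sequences. Each leaf then has three choices of $I_E$, which gives a factor of at most $3^{2k}\le2^{4k}$. Let $\mathcal F$ contain the functionals for all these descriptions. ∎

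*Proof of Theorem 1.* Let $\tilde Z$ be the rounded return in Algorithm 1, with law $\tilde\mu^\pi$. Since $\tilde Z\le Z\le\tilde Z+\eta$,
$$\rho_h(\tilde\mu^\pi)\le\rho_h(\mu^\pi)\le\rho_h(\tilde\mu^\pi)+\eta .$$

The state-action probabilities of any policy satisfy the flow equations of the augmented MDP. Conversely, every nonnegative solution is realized by a randomized Markov policy on the augmented state [10]. The survival function of $\tilde Z$ is a step function whose values are linear in this solution. Maximizing $\Phi\in\mathcal F$ is therefore a linear program of polynomial size.

Let $\hat\pi$ be the output and $\hat\Phi$ its functional. For any policy $\pi$, Proposition 3 gives
$$\rho_g(\mu^{\hat\pi})\ge\hat\Phi(\tilde\mu^{\hat\pi})-\xi\ge\rho_h(\tilde\mu^\pi)-8\eta-2\xi\ge\rho_g(\mu^\pi)-9\eta-3\xi ,$$
and $9\eta+3\xi\le\varepsilon$. Finally, $D_h(I)>2^j\eta$ implies $D_g(I)>2^j\eta/2$. Hence $k\le\max\{1,K_g(\varepsilon/20)\}$. ∎

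## D Proofs of Theorems 2 and 3

The proof has three steps:

- (a) find intervals on which $g$ stays uniformly below its chord;
- (b) use them to store bit strings in a return law;
- (c) let the clauses of a formula choose the strings.

Fix a scale $\tau\in(0,1/2]$ and a slack $\sigma\ge0$. For an integer $1\le b\le\log(1/\tau)$, call $[l,r]$ a *well of capacity $b$* of a distortion $f$ if $f(r)>f(l)$ and
$$f(l+\theta(r-l))\le(1-\theta)f(l)+\theta f(r)-2^b\tau\,\theta(1-\theta)+\sigma\quad\text{for all }\theta\in[0,1]. \tag{3}$$
If $\sigma=0$, monotonicity and the limit $\theta\to0$ in (3) give $f(r)-f(l)\ge2^b\tau$. In that case $f(r)>f(l)$ and $b\le\log(1/\tau)$ hold automatically. Let $W_g(\tau)$ be the largest total capacity of non-overlapping wells of $g$ with slack zero.

**Proposition 4.** *Suppose that $g$ is not piecewise concave. Then $W_g(\tau)/\log(1/\tau)\to\infty$ as $\tau\to0$. Moreover, fix $A\ge1$ and take the constant $C$ in $K_g^\flat$ large enough. Then there is $c_1>0$ such that $W_g(A\varepsilon)\ge c_1K^\flat_g(\varepsilon)$ for all small $\varepsilon$.*

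*Proof.* Let $J=\lceil\alpha^{-1}\log(L/\tau)\rceil$, so that $g$ oscillates by at most $\tau$ on intervals of length $2^{-J}$. We first show that
$$W_g(\tau)\ge K_g(8J\tau). \tag{4}$$

Take an interval of defect $D>8J\tau$. It contains points $a<x<a'$ such that $g(x)$ lies $D$ below the chord over $[a,a']$. Add to $g$ the concave function
$$P(u)=\frac DJ\cdot\frac{(u-a)(a'-u)}{(a'-a)^2}\le\frac D{4J}.$$
At $x$, the function $g+P$ lies at least $D-D/(4J)>0$ below its concave envelope on $[a,a']$. Let $(l,r)\ni x$ be the maximal open interval on which it lies strictly below the envelope. On $[l,r]$, the envelope is the chord of $g+P$. Subtracting $P$ shows two things:

- on $[l,r]$, the function $g$ lies below its chord by at least $\frac DJ\big(\frac{r-l}{a'-a}\big)^2\theta(1-\theta)$;
- at $x$, it lies at least $D-D/(4J)$ below this chord.

If $r-l\ge(a'-a)/2$, stop. Otherwise repeat the construction on $[l,r]$ with the same coefficient $D/J$. Each repetition at least halves the length and lowers the gap at $x$ by at most $D/(4J)$. After $J$ repetitions we would have a gap of at least $3D/4>\tau$ on an interval of length at most $2^{-J}$, which is impossible.

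So the process stops, with a coefficient of at least $D/(4J)$ in front of $\theta(1-\theta)$. For $b=\ell_{8J\tau}(D)$ we have $D/(4J)>2^b\tau$, and the final interval is a well of capacity $b$. This proves (4). Together with Proposition 1(a), it gives the first claim. It also gives the second claim when $g$ is not tame, since $J=O(\log(1/\tau))$.

Now let $g$ be tame with $p$ pieces. Take a family attaining $K_g(2\tau)$ and discard the intervals with a breakpoint in their interior. This loses at most $p\log(1/\tau)$. On each remaining interval of defect $D>2\tau$, the function $g$ is convex. Its gap to the chord is then concave with maximum $D$, so it is at least $D\theta(1-\theta)$. The interval is thus a well of capacity $\ell_{2\tau}(D)$, and
$$W_g(\tau)\ge K_g(2\tau)-p\log(1/\tau).$$
By Proposition 1(a), the right side is at least $K_g(2\tau)/2$ for small $\tau$. Applying Proposition 1(b) a constant number of times completes the proof. ∎

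**Proposition 5.** *Let $B\ge1$ be an integer. Suppose that a distortion $f$ has non-overlapping wells with slack $\sigma$ and total capacity at least $2B+\log(1/\tau)$. Then there exist:*

- *positive integers $b_p\le\log(1/\tau)$ with $\sum_pb_p=B$;*
- *a number $V$ and a finitely supported measure $\omega_0$;*
- *for each $p$ and $y\in\{0,1\}^{b_p}$, a measure $\omega_{p,y}$ with at most two atoms, whose positive total mass does not depend on $y$.*

*For any distributions $\nu_p$ on $\{0,1\}^{b_p}$, the measure $\mu=\omega_0+\sum_{p,y}\nu_p(y)\,\omega_{p,y}$ is a law on $[0,1]$, and*
$$\rho_f(\mu)\le V+\sigma-\frac{\tau}{4B}\sum_p b_p\Big(1-\sum_y\nu_p(y)^2\Big). \tag{5}$$
*If every $\nu_p$ is a point mass, then $\rho_f(\mu)=V$.*

*Proof.* Sort the wells by decreasing capacity and pair consecutive ones. The smaller capacities of the pairs sum to at least $B$. Lower capacities and discard wells until both wells of pair $p$ have capacity $b_p$ and $\sum_pb_p=B$.

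Relabel the remaining wells as $[l_i,r_i]$, $i=1,\dots,q$, from right to left, and put $\Delta_i=f(r_i)-f(l_i)$. Let pair $p$ consist of wells $i$ and $i'$ with $\Delta_i\le\Delta_{i'}$. Set
$$w_i=\frac{b_p}{2B},\qquad w_{i'}=\frac{w_i\Delta_i}{\Delta_{i'}} .$$
These widths sum to at most $1$. Let $Y_i=2^{-b_p}y$, where $y\sim\nu_p$ is read as an integer, and let $Y_{i'}=1-Y_i$.

Put $z_1=0$, $z_{i+1}=z_i+w_i$ and $l_0=1$. The measure $\omega_0$ has mass $l_{i-1}-r_i$ at $z_i$ for $i\le q$, and mass $l_q$ at $z_{q+1}$. Well $i$ contributes mass $r_i-l_i$ at $z_i+w_iY_i$. The contributions of the two wells of pair $p$, for a fixed $y$, define $\omega_{p,y}$.

For $v\in(0,1)$ we then have
$$S_\mu(z_i+w_iv)=l_i+(r_i-l_i)\,\theta_i(v),\qquad\theta_i(v)=\Pr(Y_i>v),$$
and $S_\mu$ vanishes beyond $z_{q+1}$. Note that $\int_0^1\theta_i=\mathbb EY_i$. Also $\int_0^1\theta_i(1-\theta_i)=\frac12\mathbb E|Y_i-Y_i'|$ for an independent copy $Y_i'$. Integrating (3) gives
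$$\rho_f(\mu)\le\sum_iw_i\big(f(l_i)+\Delta_i\,\mathbb EY_i\big)+\sigma-\sum_iw_i\,2^{b_{p(i)}}\tau\,\tfrac12\mathbb E|Y_i-Y'_i| ,$$
where $p(i)$ is the pair containing well $i$.

The first sum does not depend on the $\nu_p$, because $w_i\Delta_i=w_{i'}\Delta_{i'}$ and $Y_i+Y_{i'}=1$ in each pair. Call it $V$. Distinct values of $Y_i$ differ by at least $2^{-b_p}$. Keeping only the well of width $b_p/(2B)$ from each pair in the last sum yields (5). For point masses, every $\theta_i$ takes values in $\{0,1\}$, and the integral equals $V$. ∎

We next make the choice of wells effective. Given $d$ and a rational $\delta\in(0,1]$, put
$$\varepsilon=\xi=\frac{\delta\tau}{100d},$$
and let $h$ be a $\xi$-table. Let $\widehat W(\tau)$ be the largest total capacity of non-overlapping wells of $h$ with grid endpoints and slack $4\xi$. Condition (3) is a rational quadratic inequality on each grid cell. Weighted interval scheduling therefore finds an optimal family in time $\mathrm{poly}(1/\varepsilon)$. Moreover,
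$$\widehat W(\tau)\ge W_g(\tau). \tag{6}$$
To see this, round the endpoints of each zero-slack well of $g$ inward to the grid. Since $|g(u)-h(u')|\le2\xi$ whenever $|u-u'|\le1/N$, inequality (3) holds for $h$ with slack $4\xi$. The increase of $h$ between the rounded endpoints is at least $2\tau-4\xi>0$.

**Proposition 6.** *Consider a 3-CNF formula with $n$ variables and $m$ clauses, in which each variable occurs between $1$ and $d$ times. Suppose that $\widehat W(\tau)\ge2n+\log(1/\tau)$. Then an MDP with $H=1$ and the following property can be built in time $\mathrm{poly}(n,1/\varepsilon)$. If the formula is satisfiable, any $\varepsilon$-optimal policy yields, in polynomial time, an assignment that violates fewer than $\delta m$ clauses.*

*Proof.* Apply Proposition 5 to $h$, with $B=n$ and $\sigma=4\xi$. Split the variables into groups of sizes $b_p$. Let $o_p\le db_p$ be the number of clauses that meet group $p$.

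The MDP has one state for each clause. An action at a clause assigns a string $y_p$ to each group that the clause meets, in a way that satisfies the clause. There are at most $\tau^{-3}$ actions per state. Associate with an action the measure $\sum_p\omega_{p,y_p}/o_p$, summed over these groups. Its mass does not depend on the action. This mass is the initial probability of the state, and the normalized measure is the reward law of the action. One further state, with a single action, realizes $\omega_0$. All data are rational and have polynomial length.

Under any policy, the return law has the form in Proposition 5. Here $\nu_p$ is the law of the string chosen for group $p$, averaged over the $o_p$ clauses that meet the group.

A satisfying assignment makes every $\nu_p$ a point mass, and so gives $\rho_h=V$. An $\varepsilon$-optimal policy for $\rho_g$ therefore has $\rho_h\ge V-\varepsilon-2\xi$. For this policy, let $x_p$ be a most likely string under $\nu_p$. Since $\sum_y\nu_p(y)^2\le\nu_p(x_p)$, inequality (5) gives
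$$\frac{\tau}{4n}\sum_pb_p\big(1-\nu_p(x_p)\big)\le\varepsilon+6\xi=7\varepsilon .$$

If the assignment $x=(x_p)$ violates a clause, every action at that clause disagrees with $x$ on some group. Using $n\le3m$, the number of violated clauses is thus at most
$$\sum_po_p\big(1-\nu_p(x_p)\big)\le\frac{28\,dn\varepsilon}{\tau}\le\frac{84\,dm\varepsilon}{\tau}<\delta m .\qquad∎$$

*Proof of Theorems 2 and 3.* The upper bounds follow from Theorem 1 and Proposition 1. Let $g$ not be piecewise concave.

Given a formula, try $\tau=1/2,1/4,\dots$ until $\widehat W(\tau)\ge2n+\log(1/\tau)$. This happens by (6) and Proposition 4. Unless the first trial succeeds, the failure of the preceding trial gives
$$W_g(2\tau)<2n+\log(1/\tau). \tag{7}$$
Since $W_g(2\tau)/\log(1/\tau)\to\infty$, it follows that $\log(1/\tau)=o(n)$.

For Theorem 2, take $\delta=1/m$. Then $1/\varepsilon$, $|M|$ and the construction time are all $2^{o(n)}$. By Proposition 6, a fully polynomial planner would find a satisfying assignment in time $2^{o(n)}$ whenever one exists. This contradicts ETH.

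For Theorem 3, take $d,\delta,c_0$ from Gap-ETH. Then $2\tau=A\varepsilon$ with the constant $A=200d/\delta$. Proposition 4 and (7) give $K_g^\flat(\varepsilon)\le3n/c_1$ for large $n$. Run the supposed planner, decode an assignment, and accept if it violates fewer than $\delta m$ clauses. This solves the gap problem in time $2^{3cn/c_1+o(n)}$, which is impossible for $c=c_0c_1/4$. ∎

## E Proof of Theorem 4

*Upper bound.* We use the no-regret reduction for convex MDPs [27]. Take $\eta,\xi,h$ as in Algorithm 1. Fix $\Phi\in\mathcal F$, and write $\varphi_z$ for its integrand at $z$. Let $\psi_z(\lambda)=\max_{u\in[0,1]}(\varphi_z(u)-\lambda u)$, and define
$$G(\lambda,\mu)=\int_0^1\big(\lambda(z)S_\mu(z)+\psi_z(\lambda(z))\big)\,dz$$
for measurable $\lambda:[0,1]\to[0,N]$. Each $\varphi_z$ is concave with slopes in $[0,N]$, so $\Phi(\mu)=\min_\lambda G(\lambda,\mu)$. The function $G$ is affine in $\mu$. It is convex in $\lambda$, with subgradients of $L^2$ norm at most $1$.

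For a given $\lambda$, one call with $U(x)=\int_0^x\lambda$ maximizes $G(\lambda,\mu^\pi)$. Choose $\lambda_t$ by online gradient descent, and let $\mu_t$ be the answer to $\lambda_t$. The regret after $T$ rounds is at most $N\sqrt T$ [28]. For every policy $\pi$,
$$\Phi\Big(\frac1T\sum_t\mu_t\Big)\ge\frac1T\sum_tG(\lambda_t,\mu_t)-\frac N{\sqrt T}\ge\Phi(\mu^\pi)-\frac N{\sqrt T}.$$
Take $T=\lceil(N/\eta)^2\rceil$, repeat for every $\Phi\in\mathcal F$, and output the mixture with the largest value. The total error is at most $9\eta+3\xi\le\varepsilon$.

*Lower bound.* We hide an extreme point, as in oracle lower bounds for norm maximization [7]. Put $\tau=64\varepsilon$ and $B=\lfloor(W_g(\tau)-\log(1/\tau))/2\rfloor$. By Proposition 4, $B\to\infty$ and $B=\Omega(K_g^\flat(\varepsilon))$ as $\varepsilon\to0$. Apply Proposition 5 to $g$ with $\sigma=0$. Splitting $x\in\{0,1\}^B$ into strings of lengths $b_p$ defines a law $\mu_x$ with $\rho_g(\mu_x)=V$.

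The Gilbert–Varshamov bound gives a set $\mathcal X\subseteq\{0,1\}^B$ of size at least $e^{B/8}$, with pairwise Hamming distances at least $B/4$. Let $q$ be a distribution on $\mathcal X$ with all probabilities at most $1/2$. Two independent draws from $q$ differ with probability at least $1/2$. When they do, the groups on which they differ have total length at least $B/4$. Hence (5) gives
$$\rho_g\Big(\sum_xq(x)\mu_x\Big)\le V-\frac{\tau}{32}=V-2\varepsilon . \tag{8}$$
By uniform continuity of $g$, we may perturb the finitely many laws $\mu_x$ to have rational data, changing the value of every mixture by less than $\varepsilon/4$.

For $x\in\mathcal X$, let $M_x$ have one state and one step. For every pair of distinct $y,y'\in\mathcal X$, it has an action with reward law $(\mu_y+\mu_{y'})/2$. It also has a hidden action with law $\mu_x$. By (8), no mixture of pair actions is $\varepsilon$-optimal.

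Let the oracle return a best pair action, chosen by a rule independent of $x$, unless the hidden action is strictly better. If some $y\ne x$ satisfies $\int U\,d\mu_y\ge\int U\,d\mu_x$, the pair $\{x,y\}$ is at least as good as the hidden action. So the hidden action is returned only when $x$ is the unique maximizer of $\int U\,d\mu_y$ over $y\in\mathcal X$.

Fix the method's random seed, and consider its first $T$ calls when it receives only pair actions. These calls single out at most $T$ elements of $\mathcal X$. For every other $x$, the run on $M_x$ is the same and never reveals the hidden action. For a uniformly random $x$, the success probability with $T$ calls is therefore at most $T/|\mathcal X|$. It follows that $T\ge e^{B/8}/2$. ∎

## F Proof of Theorem 5

*Upper bound on the index.* Consider a non-overlapping family. Intervals with a breakpoint of $g$ in their interior contribute $O(\log(1/\varepsilon))$ in total. Intervals inside concave pieces contribute nothing. It remains to treat a convex piece $[a,b]$.

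Cut this piece at the points $b-2^{-j}(b-a)$ into intervals $A_0,A_1,\dots$, with $|A_j|=2^{-j-1}(b-a)$. By the Hölder condition, an interval of defect above $\varepsilon$ that crosses a cut crosses one of the first $O(\log(1/\varepsilon))$ cuts. These intervals contribute $O(\log^2(1/\varepsilon))$.

The right endpoint of $A_j$ is at distance $|A_j|$ from $b$. By convexity, the slopes of $g$ on $A_j$ therefore lie in $[0,L|A_j|^{\alpha-1}]$. If the slope increases by $s_I$ across $I\subseteq A_j$, then $D_g(I)\le|I|s_I/4$. Using $\ell_\varepsilon(D)\le2\sqrt{D/\varepsilon}$ and the Cauchy–Schwarz inequality,
$$\sum_{I\subseteq A_j}\ell_\varepsilon(D_g(I))\le\varepsilon^{-1/2}\sum_{I\subseteq A_j}\sqrt{|I|s_I}\le\sqrt{L|A_j|^\alpha/\varepsilon}.$$
The sum over $j$ is geometric, so $K_g(\varepsilon)=O(\varepsilon^{-1/2})$.

*Lower bound on the index.* On some interval we have $g''\ge\kappa>0$. Each subinterval of length $3\sqrt{\varepsilon/\kappa}$ has defect at least $9\varepsilon/8$. There are $\Omega(\varepsilon^{-1/2})$ non-overlapping such subintervals.

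*NP-hardness.* Proposition 4 now gives $W_g(\tau)=\Omega(\tau^{-1/2})$, so (7) yields $1/\tau=O(n^2)$. With $\delta=1/m$, the reduction of Proposition 6 has $1/\varepsilon=\mathrm{poly}(n)$ and runs in polynomial time. A fully polynomial planner would thus decide bounded-occurrence 3-SAT in polynomial time. ∎
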